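\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Pol}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\Alg}{\mathfrak A}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\allowdisplaybreaks

\title{Barrier Certificates of Logarithmic Degree for Finite-Horizon Safety Verification of Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the degree of a sum-of-squares barrier certificate must grow with the size of the system. We consider polynomial stochastic differential equations with additive, possibly degenerate noise. The safe set lies in the unit cube of $\R^n$ and is defined by $m\ge n$ polynomial constraints. The degrees of the data, the total gain into and out of each coordinate or constraint, and the norm of the noise matrix are assumed bounded, but need not be small. Fix a horizon, a clearance $\delta$ and a tolerance $\eta$. We construct one certificate, of degree $O(\log m)$ in the state, whose bound exceeds the probability of coming within $\delta$ of a violation by at most $\eta$, wherever that probability is at most $1-\eta$. The logarithmic order is optimal, already for independent Brownian motions. If each drift component and constraint involves boundedly many variables, and the initial states are given as a finite list, a semidefinite program of polynomial size suffices. Finally, suppose the noise acts across every constraint with strength $\lambda$ and the initial states have clearance $\lambda$. Then a probability margin $\eta$ alone guarantees a certificate of degree $\mathrm{poly}(1/\lambda,1/\eta)\log m$.
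\end{abstract}

\section{Introduction}

A barrier certificate bounds the probability that a stochastic differential equation (SDE) leaves a safe set before a given time \cite{PJP,ST}. For polynomial data it can be sought by sum-of-squares (SOS) programming. A principal attraction of this method is that it needs no grid on the state space, whose size would be exponential in the dimension $n$.

Xue \cite{Xue} recently proved that the method is complete for uniformly elliptic diffusions on smooth domains: every specification that holds with a strict margin has an SOS certificate of some degree $d$. That work leaves $d$ unknown and names scalability as the next question. The two issues are linked, because the semidefinite program (SDP) has size about $\binom{n+d}{d}$. If $d$ has to grow in proportion to $n$, the SDP is exponentially large too. Making the existing converse proof quantitative does not give a small degree. It approximates the exit probability uniformly by polynomials, and this requires degree at least of order $\sqrt n$ even for $n$ independent Brownian motions (Example~\ref{ex:1}).

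We show that the correct order is $\log n$ for a broad class of nonlinear networks with additive noise. Every agent may be nonlinear, noisy and subject to its own constraints. The network may be sparse or dense, and no stability or small-gain property is required.

Our certificate is not a uniform approximation of the exit probability. For each realization of the future noise we predict the future values of all constraints, slightly pessimistically, so that the prediction can only improve as the system evolves. We then count the predicted violations, apply an increasing polynomial to the count, and average over the noise. The monotonicity of the prediction gives the barrier inequality, and prevents errors from accumulating over the $n$ agents. Gaussian concentration shows that the count is rarely large, so the outer polynomial has degree independent of $n$. The only logarithm comes from the polynomial that detects a single violation.

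The contributions are as follows. All of them concern additive noise and the bounded gains of Assumption~\ref{as:gain}.
\begin{enumerate}
\item We prove a converse theorem with state degree $O(\log m)$, where $m$ is the number of constraints, for fixed horizon, clearance and tolerance (Theorem~\ref{thm:main}). A matching lower bound holds for all polynomial barrier functions, whether SOS or not (Theorem~\ref{thm:lower}).
\item For sparse networks and finitely many initial states, again with fixed horizon, clearance and tolerance, the SDP can be restricted to polynomial size (Theorem~\ref{thm:sdp}(iii)). Some restriction on the initial set is needed for the SOS degree bound (Remark~\ref{rem:init}).
\item When the noise acts across the constraints and the initial states stay away from them, a margin in probability suffices, as in \cite{Xue}. The degree is then $\log m$ times a polynomial in the inverse margin and the inverse nondegeneracy parameter (Theorem~\ref{thm:sdp}(ii)).
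\end{enumerate}
These are statements about growth rates. Our constants are large and our exponents are not optimized.

\subsection*{Related Work}

The barrier-like condition below, and the idea of shifting time to avoid the corner at $t=0$, come from \cite{Xue}. Miller, Tacchi, Henrion and Sznaier \cite{MTHS} proved convergence of a closely related hierarchy for general generators, without a degree bound. Schlosser, Tacchi and Lazarev \cite{STL} derived rates for exit problems from effective forms of Putinar's theorem \cite{Put,BM}; see also \cite{HVZ}. Those rates describe a fixed system and are not uniform in its dimension.

Large networks are usually treated compositionally, under small-gain conditions that are sufficient but not necessary \cite{ALZ,NSZ}. Other approaches use an exact decomposition into subsystems \cite{SK} or sequential optimization \cite{MLL}. Neural networks can approximate solutions of certain Kolmogorov equations without the curse of dimensionality \cite{GHJW}, but such approximations come with no checkable proof of a barrier inequality.

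Several ingredients have precedents. Bach and Rudi \cite{BR} obtain SOS approximations by truncating smooth square roots. Truncating an analytic function at logarithmic order is the principle behind the algorithms of Barvinok \cite{Bar} and Patel and Regts \cite{PR}. Lemma~\ref{lem:near} is a nonlinear counterpart of the Gaussian anti-concentration inequalities in \cite{Naz,CCK}.

\medskip\noindent\textbf{Notations.}
We write $|\cdot|_2$ and $|\cdot|_\infty$ for the usual vector norms and call $[-1,1]^n$ the cube. For $f=\sum_\alpha f_\alpha(t)x^\alpha$, put
\[
|f|_1=\sum_\alpha\max_{0\le t\le T}|f_\alpha(t)|.
\]
This norm is submultiplicative. For a polynomial without $t$, it is the sum of the absolute values of the coefficients. The \emph{width} of $f$ is the largest number of distinct state variables in one of its monomials. The Chebyshev polynomials $\mathsf T_r$ satisfy
\begin{equation}\label{eq:cheb}
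\mathsf T_r(1+y)\ge\tfrac12e^{r\sqrt y}\quad(0\le y\le1),\qquad
\mathsf T_r(1+y)\le e^{r\sqrt{2y}}\quad(y\ge0).
\end{equation}
A univariate polynomial $\phi$ of degree $r\ge1$ with $|\phi|\le1$ on $[0,1]$ has $|\phi|_1\le e^{Cr}$, and $|\phi'|\le2r^2$ on $[0,1]$ by Markov's inequality \cite{BE}.

Positive constants $C,c$ may change from line to line. They depend only on the horizon $T$ and on the numbers $K,D$ below, and never on $n$ or $m$. Throughout, $\delta,\eta\in(0,\frac12]$ and $\ell=\log(2/\eta)$.

\section{Preliminaries}

Consider the SDE
\begin{equation}\label{eq:sde}
dX(s)=b(X(s))\,ds+\sigma\,dW(s),\qquad X(0)=x\in\R^n,
\end{equation}
where $b$ is polynomial, $\sigma$ is a constant matrix and $W$ is a standard Wiener process. Its generator is
\[
Lv=\nabla v^\top b+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2v).
\]
Let $g_1,\dots,g_m$ be polynomials with $g_i=1-x_i^2$ for $i\le n$. The safe set, and its part with clearance $\delta$, are
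\[
\X=\{x\mid g_j(x)>0\ \ \forall j\},\qquad \X^\delta=\{x\mid g_j(x)>\delta\ \ \forall j\}.
\]
Let $P(x)$ and $P_\delta(x)$ be the probabilities that $X$ is outside $\X$, respectively outside $\X^\delta$, at some time in $[0,T]$. Thus $P\le P_\delta$. The solution is used only until it leaves the cube.

\begin{problem}
Given $\X_0\subset\X$ and $\epsilon\in(0,1)$, certify that $P\le\epsilon$ on $\X_0$.
\end{problem}

\begin{assumption}[Bounded gains]\label{as:gain}
All $b_i$ and $g_j$ have degree at most $D$, the Euclidean operator norm of $\sigma$ is at most $K$, and for all $i,j,l$,
\[
|b_i|_1\le K,\qquad |g_j|_1\le K,\qquad
\sum_{i'}|\partial_lb_{i'}|_1\le K,\qquad \sum_{j'}|\partial_lg_{j'}|_1\le K.
\]
\end{assumption}

The first two bounds limit the total influence on one agent or constraint. The last two limit the total influence of one agent. On any fixed dilate of the cube, the Jacobians of $b$ and $g$ therefore have absolute row and column sums at most $C$. By Schur's test, their Euclidean operator norms are at most $C$.

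The next assumption is used only to remove the clearance $\delta$. Its first part holds for some $\lambda$ when the noise is uniformly elliptic and each $\nabla g_j$ is nonzero on the corresponding face.

\begin{assumption}[Noise across the constraints]\label{as:noise}
For some $\lambda\in(0,1]$, we have $|\sigma^\top\nabla g_j(x)|_2^2\ge\lambda$ whenever $x\in\X$ and $g_j(x)\le\lambda$. Moreover, $\X_0\subset\X^\lambda$.
\end{assumption}

The barrier-like condition of \cite{Xue}, in which $t$ is the remaining time, is
\begin{equation}\label{eq:barrier}
\begin{cases}
\partial_tv-Lv\ge0&\text{on }\overline\X\times[0,T],\\
v\ge1&\text{on }\partial\X\times[0,T],\\
v(\cdot,0)\ge0&\text{on }\overline\X,\\
v(\cdot,T)\le\epsilon&\text{on }\X_0.
\end{cases}
\end{equation}
Its first three inequalities imply $P\le v(\cdot,T)$ on $\X$. Indeed, $v(X(s),T-s)$, stopped at the exit time, is a supermartingale whose final value dominates the indicator of exit. This argument needs neither ellipticity nor a smooth boundary.

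Let $\Pol_d$ be the space of polynomials of degree at most $d$ in $x$ and at most $d^2$ in $t$. Let $\Sigma_d$ be the cone of sums of squares of elements of $\Pol_d$, and put
\[
\M_d=\Sigma_d+t(T-t)\Sigma_d+\sum_{i=1}^n(1-x_i^2)\Sigma_d.
\]
We call $v\in\Pol_d$ a \emph{certificate of level $d$} if there are $p_1,\dots,p_m\in\Pol_d$ with
\begin{equation}\label{eq:sos}
\partial_tv-Lv\in\M_d,\qquad v-1-p_jg_j\in\M_d\quad(1\le j\le m),\qquad v\in\M_d.
\end{equation}
These constraints imply the first three inequalities of \eqref{eq:barrier}. They are a version of the SOS constraints in \cite{Xue} that treats the boundary face by face. The certificate has width at most $\rho$ if $v$, the $p_j$ and all polynomials being squared have width at most $\rho$.

We use Gaussian concentration in the following form \cite{Led}. Call a functional $F$ of the Wiener path $a$-Lipschitz if $|F(W+f)-F(W)|\le a(\int|\dot f|_2^2)^{1/2}$ for all absolutely continuous $f$ with $f(0)=0$. Then $\E e^{y(F-\E F)}\le e^{a^2y^2/2}$ for all real $y$. In particular, for $y\ge0$ and $p>0$,
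\begin{equation}\label{eq:conc}
\Prob(F>\E F+y)\le e^{-y^2/(2a^2)},\qquad
\Prob(F\le y_0)\ge p\ \Longrightarrow\ \E F\le y_0+a\sqrt{2\log(1/p)}.
\end{equation}

\begin{proposition}\label{prop:noise}
Let Assumption~\ref{as:gain} hold, and suppose $P(x)\le1-\eta$ for some $x$. Then $\Xi=\max_{s\le1}|\sigma W(s)|_\infty$ satisfies
\[
\E\Xi\le C\sqrt\ell,\qquad \Prob(\Xi>C\sqrt\ell)\le\eta/2,\qquad
\E e^{y\Xi}\le e^{Cy\sqrt\ell+Cy^2}\quad(y\ge0).
\]
\end{proposition}
\begin{proof}
If $X$ stays in the cube, then $|\sigma W(s)|_\infty\le2+KT$ for $s\le T$. Brownian scaling gives $\Prob(\Xi\le C)\ge\eta$. Since $\Xi$ is $K$-Lipschitz, the claims follow from concentration.
\end{proof}

We also note that, as long as $X$ stays in the cube,
\begin{equation}\label{eq:incr}
|g_j(X(s'))-g_j(X(s))|\le DK\bigl(K|s'-s|+|\sigma W(s')-\sigma W(s)|_\infty\bigr).
\end{equation}

\section{Barrier-like Conditions of Logarithmic Degree}

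Assumption~\ref{as:gain} holds throughout this section. We first develop a calculus for sums of squares of analytic functions, in which the logarithm of a norm takes the place of the degree. We then describe the predictor, bound the probability of a near miss, and prove the converse theorem. The four lemmas are proved in Appendix~A.

\subsection{Sums of Squares of Analytic Functions}

Fix $h,w\in(0,1]$ with $Tw^2\le h$. No constant below depends on $h$ or $w$. Let
\[
\mathcal E=\{T\sin^2(\zeta/2)\mid\zeta\in\mathbb C,\ |\operatorname{Im}\zeta|\le w\},
\]
the Bernstein ellipse of $[0,T]$ with parameter $e^w$. Let $\Alg$ be the real Banach algebra of series $f=\sum_\alpha f_\alpha(t)x^\alpha$ with
\[
\|f\|=\sum_\alpha2^{|\alpha|}\max_{\mathcal E}|f_\alpha|<\infty,
\]
where each $f_\alpha$ is continuous on $\mathcal E$, holomorphic inside, and real for real $t$. On $\mathcal E$ we have $\operatorname{Re}t\ge-h/3$ and $|t|\le2T$. Hence $\sqrt{t+h/2}$ and
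\[
\theta=\sqrt{t+h}
\]
belong to $\Alg$, and $\|\theta\|^2\le2T+1$. Moreover, $2(\operatorname{Im}\theta)^2=|t+h|-\operatorname{Re}(t+h)\le|t|-\operatorname{Re}t$, so
\begin{equation}\label{eq:imtheta}
|\operatorname{Im}\theta|\le\sqrt T\,w\quad\text{on }\mathcal E.
\end{equation}

We say that $f\in\Alg$ \emph{has size at most $S$} if, for some positive measure $\pi$ and measurable family $f_\iota\in\Alg$,
\[
f=\int f_\iota^2\,d\pi(\iota),\qquad\int\|f_\iota\|^2\,d\pi(\iota)\le S.
\]
This implies $\|f\|\le S$. Sizes add under sums and integrals, and multiply under products. For $a,k\ge0$, we write
\[
|f|\preceq_ka\qquad\text{if both $a+f$ and $a-f$ have size at most $ae^k$.}
\]
We call $k$ the \emph{cost} of the bound. Such a bound implies $|f|\le a$ on $[-1,1]^n\times[0,T]$.

\begin{lemma}[Certified bounds]\label{lem:calc}
\begin{enumerate}
\item[(i)] If $|f_\iota|\preceq_ka_\iota$ and $\pi$ is a signed measure, then $|\int f_\iota\,d\pi|\preceq_ka$ for every $a\ge\int a_\iota\,d|\pi|$.
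\item[(ii)] If $|f|\preceq_ka$ and $|f'|\preceq_{k'}a'$, then $|ff'|\preceq_{k+k'}aa'$.
\item[(iii)] Every $f\in\Alg$ satisfies $|f|\preceq_12\|f\|$.
\item[(iv)] Let $y=\omega(x_i+\theta\xi)$ with $\omega,\xi\in\R$. Then $|\cos y|\preceq_k1$ and $|\sin y|\preceq_k1$, with $k=1+|\omega|(2+\sqrt Tw|\xi|)$.
\item[(v)] Let $\phi$ be a polynomial of degree $r$ that is nonnegative on $[a,a']$, where $a<a'$. If $f-a$ and $a'-f$ have size at most $S$, then $\phi(f)$ has size at most $|\phi|_1(1+|a|+|a'|+S)^r$. The same holds for $[a,\infty)$, with everything involving $a'$ omitted.
\item[(vi)] Let $\phi$ have degree at most $r$, where $r\ge1$, and let $|\phi|\le a'$ on $[-a,a]$, where $a,a'>0$. If $|f|\preceq_ka$, then $|\phi(f)|\preceq_{r(k+C)}a'$.
\end{enumerate}
\end{lemma}

Rule (i) has no cost for the number of summands, which is why dense networks are allowed. The next lemma converts sizes into degrees.

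\begin{lemma}[Truncation]\label{lem:trunc}
Let $d\ge1/w$ be an integer.
\begin{enumerate}
\item[(i)] There is a linear map $\Pi:\Alg\to\Pol_d$ that does not increase widths and satisfies
\[
|f-\Pi f|_1+|(\partial_t-L)(f-\Pi f)|_1\le Ce^{-d/4}\|f\|.
\]
\item[(ii)] Suppose $f=\int f_\iota^2\,d\pi$ has size at most $S$, and let $\bar f\in\Pol_{3d}$. If $a\ge|\bar f-f|_1+Ce^{-d/4}S$, then $\bar f+a\in\M_{3d}$. If $\bar f$ and all $f_\iota$ have width at most $\rho$, then only polynomials of width at most $2\rho$ are squared.
\end{enumerate}
\end{lemma}

\subsection{A Monotone Pathwise Predictor}

Let $F(s;z)$ depend on a time $s$ and a continuous path $z:[0,s]\to\R^n$. The path will be $x+\sigma W$. Define
\[
\D F(s;z)=\frac{d}{dr}\Big|_{r=0+}F\bigl(s-r;\ z(r+\cdot)+r\,b(z(0))\bigr).
\]
This is the rate at which a prediction for a fixed future instant changes as the system advances. For the functionals used below, $\D$ obeys the chain rule and
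\begin{equation}\label{eq:Drules}
\D s=-1,\qquad \D z(s)=b(z(0)),\qquad
\D\int_0^sF(s')\,ds'=-F(0)+\int_0^s\D F(s')\,ds'.
\end{equation}
Given a continuous $\xi:[0,1]\to\R^n$ with $\xi(0)=0$, we write
\[
F[u]=F\bigl(\theta^2u;\ x+\theta\,\xi(\cdot/\theta^2)\bigr),\qquad0\le u\le1,
\]
and regard $F[u]$ as a function of $(x,t)$.

\begin{lemma}[Predictor]\label{lem:pred}
Put $\mu=\delta/(8T+8)$. There are constants $R_1\ge1$ and $c_1>0$, depending only on $K,D,T$, and functionals $Z_1,\dots,Z_m$, defined for $0\le s\le T+1$, with the following properties.
\begin{enumerate}
\item[(a)] We have $|Z_j|\le R_1$ and $|Z(s;z)-Z(s;z')|_2\le C\max_{[0,s]}|z-z'|_2$. The map $x\mapsto Z_j(s;x+z)$ is a trigonometric polynomial with frequencies in a fixed finite set. For each $y\in\R^n$, the map $r\mapsto Z_j(s-r;z(r+\cdot)+ry)$ is $C^1$, with derivative bounded uniformly in $s$ and $z$.
\item[(b)] If the solution of \eqref{eq:sde} stays in the cube on $[0,s]$, then $|Z_j(s;x+\sigma W)-g_j(X(s))|\le3\delta/8$.
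\item[(c)] The functions $Z_j[u]$ and $\D Z_j[u]$ belong to $\Alg$. With $k=C\delta^{-2}(1+w\max|\xi|_\infty)$,
\[
|Z_j[u]|\preceq_kR_1,\qquad|\D Z_j[u]-\mu|\preceq_k\mu.
\]
If $u\le c_1\delta$ and $|\xi(u)|_\infty\le c_1\delta$, then also $|Z_j[u]-g_j|\preceq_k\delta/8$. The representations behind these bounds depend measurably on $(u,\xi)$.
\item[(d)] If every $b_i$ and $g_j$ involves at most $\Delta$ variables, then for each $j$ all functions and representations in (c) involve one fixed set of at most $C_\Delta\delta^{-1/2}$ state variables. Here $C_\Delta$ depends only on $K,D,T,\Delta$.
\end{enumerate}
\end{lemma}

The second bound in (c) says that $\D Z_j$ is an integral of squares. This is the certified form of the statement that the prediction can only improve.

\subsection{Probability of a Near Miss}

A union bound over the faces would estimate $P_\delta-P$ with a factor $m$. The following estimate has no such factor.

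\begin{lemma}[Near misses]\label{lem:near}
Let Assumption~\ref{as:noise} hold. If $x\in\X^\lambda$, $P(x)\le1-\eta$ and $\delta\le\lambda/2$, then
\[
P_\delta(x)\le P(x)+\eta/2+C\delta\,\ell^{3/2}\lambda^{-3}.
\]
\end{lemma}

\subsection{The Converse Theorem}

\begin{theorem}[Certificates of logarithmic level]\label{thm:main}
Let Assumption~\ref{as:gain} hold. For all $\delta,\eta\in(0,\frac12]$ there is a certificate $v$ of level
\begin{equation}\label{eq:level}
d\le C\,\delta^{-10}\,\ell^4\,\log(2m/\eta)
\end{equation}
such that
\begin{equation}\label{eq:tight}
P(x)\le v(x,T)\le P_\delta(x)+\eta\qquad\text{for every $x$ with }P_\delta(x)\le1-\eta.
\end{equation}
If every $b_i$ and $g_j$ involves at most $\Delta$ variables, the certificate can be chosen of width at most $C_\Delta\delta^{-7}\ell^4$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:tight} with $P_\delta(x)+8\eta$ as the upper bound, and then to replace $\eta$ by $\eta/8$. If no $x$ satisfies $P_\delta(x)\le1-\eta$, take $v=1$. Otherwise Proposition~\ref{prop:noise} applies.

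\step{Step 1: Time shift.}
Choose $\nu=c\delta\le\min(c_1,1)\delta$ with $DK(K+1)\nu\le\delta/8$. By Proposition~\ref{prop:noise} and scaling, we can choose $h=c\delta^2/\ell\le\nu$ such that
\begin{equation}\label{eq:h}
\Prob\Bigl(\max_{s\le h}|\sigma W(s)|_\infty>\nu\Bigr)\le\eta/2.
\end{equation}
Put
\[
N=2/h^2,\qquad B=\sqrt N/\delta,\qquad H=C_0\,\delta^{-10}\ell^4\log(2m/\eta),\qquad w=1/H,
\]
with $C_0$ so large that $w\le1$ and $Tw^2\le h$. Note that $B^2\le C\delta^{-6}\ell^2$.

\step{Step 2: Two monotone polynomials.}
Define $\Lambda$ by $\sqrt\Lambda=C_2B^2\log(B/\eta)$, where the large constant $C_2$ is fixed in Step 6. Let $r=\lceil\sqrt\Lambda\log(8\Lambda/\eta)\rceil$ and
\[
q(y)=\frac1I\int_0^y\mathsf T_r\Bigl(1+\frac{1-y'}\Lambda\Bigr)^2dy',
\]
with $I$ chosen so that $q(1)=1$. Integration over $[0,\frac12]$ and \eqref{eq:cheb} give $I\ge\frac18e^{r/\sqrt\Lambda}\ge\Lambda/\eta$. The integrand is at most one on $[1,\Lambda]$. Thus $q$ is increasing, $q(0)=0$, and by \eqref{eq:cheb},
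\begin{equation}\label{eq:q}
q(\Lambda)\le1+\eta,\qquad q(y)\le\exp\bigl(C\sqrt y\log(\Lambda/\eta)\bigr)\quad(y\ge\Lambda).
\end{equation}
The constant in \eqref{eq:q} is absolute. The degree of $q$ is
\[
r_q\le CB^2\log^2(B/\eta)\le C\delta^{-13/2}\ell^4.
\]

Next define $\gamma$ by $N(T+1)m\gamma=\eta/(2r_q^2)$, and let
\[
\psi(y)=\frac1{I'}\int_y^{R_1}\mathsf T_{r'}\Bigl(1+\frac{(\delta/16)^2-(y'-3\delta/16)^2}{4R_1^2}\Bigr)^2dy',
\]
where $I'$ is the integral of the same integrand over $[\delta/8,\delta/4]$. On the rest of $[-R_1,R_1]$ the integrand is at most one, while $I'\ge c\delta e^{cr'\delta}$. We can therefore arrange $I'\ge2R_1/\gamma$ with $\deg\psi$ at most
\[
r_\psi=C\delta^{-3/2}\log(2m/\eta).
\]
Then $\psi$ is decreasing, $\psi(\delta/8)\ge1$, $\psi(\delta/4)\le\gamma$, and $0\le\psi\le2$ on $[-R_1,R_1]$. Consequently,
\begin{equation}\label{eq:psi}
\psi(y)\le\gamma+32\delta^{-2}(\delta/2-y)_+^2\qquad(|y|\le R_1).
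\end{equation}

\step{Step 3: An analytic candidate.}
The count of predicted violations, and the candidate barrier, are
\[
A(s;z)=N\int_0^s\sum_{j=1}^m\psi(Z_j(s';z))\,ds',\qquad
V(x,t)=\E\,q\bigl(A(t+h;x+\sigma W)\bigr).
\]
Take $\xi=\sigma W|_{[0,1]}$ in the bracket notation. By Brownian scaling, $V=\E\,q(A[1])$. By \eqref{eq:Drules},
\begin{align}
A[1]&=N\theta^2\sum_j\int_0^1\psi(Z_j[u])\,du,\label{eq:A}\\
-\D A[1]&=N\sum_j\psi(Z_j[0])+N\theta^2\sum_j\int_0^1(-\psi')(Z_j[u])\,\D Z_j[u]\,du.\label{eq:DA}
\end{align}
Let $k=C\delta^{-2}(1+w\Xi)$. By Lemmas~\ref{lem:pred}(c) and~\ref{lem:calc}(v), each of $\psi(Z_j[u])$, $(-\psi')(Z_j[u])$ and $\D Z_j[u]$ has size at most $e^{Ckr_\psi}$. Since $\log(Nm)\le Cr_\psi$, the same kind of bound holds for $A[1]$ and $-\D A[1]$.

Both $q$ and $q'$ are nonnegative on $[0,\infty)$. Lemma~\ref{lem:calc}(v) shows that $q(A[1])$ and $-q'(A[1])\,\D A[1]$ have size at most
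\begin{equation}\label{eq:size}
e^{Ckr_\psi r_q}\le e^{CH(1+w\Xi)}=e^{CH+C\Xi}.
\end{equation}
By Proposition~\ref{prop:noise}, the expectation of this bound is at most $e^{CH}$. In particular, $V\in\Alg$ has size at most $e^{CH}$.

\step{Step 4: The generator inequality.}
Independence of Brownian increments gives, for $0\le r\le t$,
\[
\E\,V\bigl(x+\sigma W(r)+rb(x),\,t-r\bigr)
=\E\,q\Bigl(A\bigl(t+h-r;\ x+\sigma W(r+\cdot)+rb(x)\bigr)\Bigr).
\]
Differentiate at $r=0$. The function $V$ is a trigonometric polynomial in $x$ with coefficients analytic in $t$, so the left side gives $LV-\partial_tV$. On the right, Lemma~\ref{lem:pred}(a) permits differentiation under the expectation. Hence, for $t>0$ and by continuity for $t=0$,
\[
\partial_tV-LV=\E\bigl[-q'(A[1])\,\D A[1]\bigr].
\]
This has size at most $e^{CH}$ by Step 3.

\step{Step 5: The boundary inequality.}
Fix $j$. Let $\Omega_0$ be the event that $|\xi|_\infty\le\nu$ on $[0,h]$. By \eqref{eq:h}, $\Prob(\Omega_0)\ge1-\eta$. Define $A_j$ by replacing $Z_j[u]$ with $Z_j[u]-g_j$ for $u\le h$ in the $j$th term of \eqref{eq:A}.

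On $\Omega_0$, Lemmas~\ref{lem:pred}(c) and~\ref{lem:calc}(v) show that $\psi(Z_j[u]-g_j)-1$ has size at most $e^{Ckr_\psi}$ for $u\le h$. Furthermore,
\[
N\theta^2h-1=Nh\,(t+h/2)
\]
is a square in $\Alg$. Hence $A_j-1$ has size at most $e^{Ckr_\psi}$. Since $q\ge1$ on $[1,\infty)$, the size of $q(A_j)-1$ obeys \eqref{eq:size}.

The fundamental theorem of calculus gives $q(A[1])-q(A_j)=Q_jg_j$, where
\[
Q_j=N\theta^2\int_0^h\!\!\int_0^1\psi'(Z_j[u]-ag_j)\,da\,du\ \cdot\int_0^1q'\bigl(A_j+a(A[1]-A_j)\bigr)\,da.
\]
The norm $\|Q_j\|$ also obeys \eqref{eq:size}. Put $\tilde p_j=\E[\mathbf 1_{\Omega_0}Q_j]$, so that $\|\tilde p_j\|\le e^{CH}$. Then
\[
V-1+\eta-\tilde p_jg_j
=\E\bigl[\mathbf 1_{\Omega_0}(q(A_j)-1)\bigr]+\E\bigl[\mathbf 1_{\Omega_0^c}\,q(A[1])\bigr]+\bigl(\Prob(\Omega_0)-1+\eta\bigr)
\]
has size at most $e^{CH}$.

\step{Step 6: The value at $t=T$.}
Fix $x$ with $P_\delta(x)\le1-\eta$. Write $A=A(T+h;x+\sigma W)$ and
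\[
\Gamma=\max_{s\le T+h}\Bigl(\sum_j\bigl(\delta/2-Z_j(s;x+\sigma W)\bigr)_+^2\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:pred}(a), $\Gamma$ is a $C$-Lipschitz functional of $W$. By \eqref{eq:psi},
\begin{equation}\label{eq:AG}
0\le A\le\eta/(2r_q^2)+CB^2\Gamma^2.
\end{equation}

Let $\Omega_1$ be the event that $X$ stays in $\X^\delta$ on $[0,T]$ and that $|\sigma W(s)-\sigma W(T)|_\infty\le\nu$ on $[T,T+h]$. By \eqref{eq:h},
\[
\Prob(\Omega_1^c)\le P_\delta(x)+\eta/2\le1-\eta/2.
\]
On $\Omega_1$, inequality \eqref{eq:incr} gives $g_j(X(s))\ge7\delta/8$ for all $j$ and all $s\le T+h$. Lemma~\ref{lem:pred}(b) then gives $\Gamma=0$. By \eqref{eq:AG} and Markov's inequality for polynomials, $q(A)\le\eta$ on $\Omega_1$.

Since $\Gamma$ vanishes with probability at least $\eta/2$, \eqref{eq:conc} yields $\E\Gamma\le C\sqrt\ell$. Therefore
\[
\Prob(\sqrt A>y)\le e^{-cy^2/B^2}\qquad\text{for }y\ge CB\sqrt\ell,
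\]
with constants independent of $C_2$. Split the event $A>\Lambda$ according to $i<\sqrt{A/\Lambda}\le i+1$ and use \eqref{eq:q}:
\[
\E[q(A)\mathbf 1_{A>\Lambda}]
\le\sum_{i\ge1}\exp\Bigl(\sqrt\Lambda\,\bigl[C(i+1)\log(\Lambda/\eta)-c\,i^2C_2\log(B/\eta)\bigr]\Bigr).
\]
We have $\log(\Lambda/\eta)\le C\log(C_2B/\eta)$. So for $C_2$ large, the bracket is at most $-i$ and the sum is at most $\eta$. Altogether,
\begin{equation}\label{eq:value}
V(x,T)\le\eta+(1+\eta)\bigl(P_\delta(x)+\eta/2\bigr)+\eta\le P_\delta(x)+4\eta.
\end{equation}

\step{Step 7: Polynomial truncation.}
Apply Lemma~\ref{lem:trunc} with $d=\lceil C_3H\rceil\ge D$, and set
\[
v=\Pi V+2\eta+\eta t/T,\qquad p_j=\Pi\tilde p_j.
\]
Use part (ii) of that lemma with the following three choices:
\[
\begin{array}{lll}
f=(\partial_t-L)V,&\bar f=(\partial_t-L)\Pi V,&a=\eta/T;\\[2pt]
f=V-1+\eta-\tilde p_jg_j,\quad&\bar f=\Pi V-1+\eta-p_jg_j,\quad&a=\eta;\\[2pt]
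f=V,&\bar f=\Pi V,&a=2\eta.
\end{array}
\]
All errors are at most $e^{CH-d/4}$, so the hypotheses hold when $C_3$ is large. Since $t=(t^2+t(T-t))/T\in\M_1$, we obtain \eqref{eq:sos} at level $3d$. Also $|V-\Pi V|_1\le\eta$, so \eqref{eq:value} gives $v(x,T)\le P_\delta(x)+8\eta$. The lower bound in \eqref{eq:tight} holds for every certificate.

\step{Step 8: Width.}
In the sparse case, Lemma~\ref{lem:pred}(d) shows that each summand in \eqref{eq:A} and \eqref{eq:DA} involves at most $\rho_0=C_\Delta\delta^{-1/2}$ variables. Thus $A[1]$, $A_j$, $\D A[1]$ and the functions squared in their representations have width at most $\rho_0$. The proof of Lemma~\ref{lem:calc}(v) multiplies at most $r_q$ such functions. Hence $V$, $\tilde p_j$ and all functions squared in Steps 3--5 have width at most $\rho_0r_q$. The operator $L$ adds at most $\Delta$ to the width. Lemma~\ref{lem:trunc} gives a certificate of width at most $2(\rho_0r_q+\Delta)\le C_\Delta\delta^{-7}\ell^4$.
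\end{proof}

\section{Semidefinite Programming Computation}

When $\X_0$ is finite, the last inequality of \eqref{eq:barrier} is a list of linear constraints on $v$. Together with \eqref{eq:sos} it forms an SDP. Any feasible point proves $P\le\epsilon$ on $\X_0$, so this SDP is sound at every level. The next theorem says at which level it succeeds.

\begin{theorem}[Quantitative completeness]\label{thm:sdp}
Let Assumption~\ref{as:gain} hold, and let $\X_0\subset\X$ be arbitrary.
\begin{enumerate}
\item[(i)] If $P_\delta\le\epsilon-\eta$ on $\X_0$, then \eqref{eq:barrier} is satisfied by a certificate whose level obeys \eqref{eq:level}.
\item[(ii)] If Assumption~\ref{as:noise} holds and $P\le\epsilon-\eta$ on $\X_0$, then \eqref{eq:barrier} is satisfied by a certificate of level
\[
d\le C\lambda^{-30}\eta^{-11}\log(2m).
\]
\item[(iii)] Let $\X_0$ be finite. In both cases the level-$d$ SDP is feasible, and its Gram matrices have order at most $(n+1)^d(d^2+1)$. In case (i), suppose also that every $b_i$ and $g_j$ involves at most $\Delta$ variables. Then the SDP remains feasible when restricted to monomials of width at most $\rho=\lceil C_\Delta\delta^{-7}\ell^4\rceil$. Its Gram matrices then have order at most $(nd+1)^\rho(d^2+1)$, so for fixed $K,D,T,\Delta,\delta,\eta$ its size is polynomial in $n$, $m$ and $|\X_0|$.
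\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}, because $\epsilon<1$.

For (ii), take $\delta=c\lambda^3\eta\,\ell^{-3/2}$. Lemma~\ref{lem:near} gives $P_\delta\le\epsilon-\eta/4$ on $\X_0$. Now apply (i) with $\eta/4$, and absorb the powers of $\ell$ into one factor $\eta^{-1}$.

For (iii), there are at most $(n+1)^d$ state monomials of degree at most $d$. At most $(nd+1)^\rho$ of them have width at most $\rho$. The program has $(m+2)(n+2)$ Gram matrices.
\end{proof}

\begin{remark}
The parameter $\lambda$ usually depends on $n$. If $\sigma=\sigma_0I$, then $\E\Xi\ge c\sigma_0\sqrt{\log n}$. By Proposition~\ref{prop:noise}, a specification with margin $\eta$ can then hold only if $\sigma_0^2\le C\ell/\log n$. At this natural scale, $\lambda$ is of order $1/\log n$. For fixed $\eta$ and polynomially many constraints, Theorem~\ref{thm:sdp}(ii) then gives polylogarithmic degree and Gram matrices of quasi-polynomial order.
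\end{remark}

\begin{remark}[Large initial sets]\label{rem:init}
Our polynomial satisfies all of \eqref{eq:barrier} for arbitrary $\X_0$. If the last inequality must also have an SOS proof, however, the degree can be linear in $n$.

We use the following theorem \cite{Gri,Sch}. For large $n$ there is a list of $M$ equations $e_a(y)=1$, with each $e_a$ a signed product of three distinct variables, and with two properties. First, no $y\in\{\pm1\}^n$ satisfies more than three quarters of them. Second, there is a linear functional on polynomials of degree at most $cn$ that maps $1$ to $1$, is nonnegative on squares, and annihilates the multiples of all $y_i^2-1$ and $e_a-1$.

Take $b=0$, $\sigma=0$, $\X_0=\{x\mid\frac14-x_i^2\ge0\ \forall i\}$, and the additional constraint
\[
g_{n+1}(x)=\frac1M\sum_a\bigl(1-e_a(2x)\bigr).
\]
Assumption~\ref{as:gain} holds with $K=10$ and $D=3$. By multilinearity, $g_{n+1}\ge\frac12$ on $\X_0$, so $P_{1/4}=0$ there. Suppose \eqref{eq:sos} holds and $\epsilon-v(\cdot,T)$ lies in the quadratic module of $\X_0$, with all terms of state degree at most $cn$. Apply the functional, with $y=2x$, to this representation and to the constraint for face $n+1$ at $t=T$. The result is $\epsilon\ge1$.
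\end{remark}

\section{Illustrative Examples}

Both examples are analytical. The first shows that the logarithm in Theorem~\ref{thm:main} cannot be removed.

\begin{example}\label{ex:1}
Let $\X=(-1,1)^n$, $\X_0=\{0\}$, $T=1$, and
\[
dX_i=\sigma_0\,dW_i,\qquad\sigma_0^2=\frac1{8\log n},\qquad i=1,\dots,n,
\]
with independent $W_i$ and $n\ge2$. Assumption~\ref{as:gain} holds with $K=D=2$ and $m=n$. The exponential maximal inequality gives
\[
P(0)\le P_{1/2}(0)\le2n\,e^{-1/(4\sigma_0^2)}=2/n.
\]
\end{example}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds in Example~\ref{ex:1} for all large $n$. Let $v$ be a polynomial satisfying the first three inequalities of \eqref{eq:barrier}. If $v$ has degree at most $c\log n$ in each state variable, then, whatever its degree in $t$,
\[
v(0,1)\ge1-e^{-\sqrt n/2}.
\]
\end{theorem}

The proof is in Appendix~B.

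\smallskip\noindent\emph{Discussion.}
For each fixed $\epsilon\in(0,1)$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the least state degree of a polynomial barrier in this example is $\Theta(\log n)$. Uniform approximation is far more expensive. On $\{0,1\}^n$, the function $P$ equals $1$ except at the origin, where it is at most $2/n$. A polynomial within $\frac14$ of $P$ on the cube therefore approximates the Boolean OR function within $\frac13$ for large $n$. This requires degree at least $c\sqrt n$ \cite{NS}.

\begin{example}
Consider the network of bistable units
\[
dX_i=\Bigl(\alpha_1X_i-\alpha_2X_i^3+\sum_l\gamma_{il}(X_l-X_i)\Bigr)ds+\sigma_0\,dW_i
\]
on $\X=(-1,1)^n$, with $\alpha_1,\alpha_2>0$ and $0\le\sigma_0\le1$. Suppose $(|\gamma_{il}|)$ has row and column sums at most $\bar\gamma$. Assumption~\ref{as:gain} holds with $D=3$ and with $K$ depending only on $\alpha_1,\alpha_2,\bar\gamma$.

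\smallskip\noindent\emph{Discussion.}
The couplings may have either sign, and $\bar\gamma$ may be any fixed number. For fixed horizon, clearance and tolerance, level $O(\log n)$ suffices. This includes all-to-all coupling with $\gamma_{il}=\pm\bar\gamma/n$. On graphs of bounded degree, including expanders, the SDP for a given initial state has polynomial size. If $\sigma_0>0$, the first part of Assumption~\ref{as:noise} holds with $\lambda=\min(\frac12,2\sigma_0^2)$.
\end{example}

\section{Conclusion}

For polynomial networks with bounded gains and additive noise, the state degree needed to certify finite-horizon safety with fixed clearance and tolerance grows logarithmically with the number of constraints. This rate is sharp. For sparse networks with finitely many initial states, it leads to semidefinite programs of polynomial size without any small-gain hypothesis.

Two questions remain open. Our predictor relies on additive noise, and we do not know whether the same rate holds for state-dependent noise. We also do not know whether polynomial size is possible with a probability margin alone, where our bounds give quasi-polynomial size at the natural noise scale.

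\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
For (i), integrate the given representations and add a nonnegative constant. Part (ii) follows from
\[
aa'\pm ff'=\tfrac12\bigl[(a+f)(a'\pm f')+(a-f)(a'\mp f')\bigr].
\]
For (iii), if $\|u\|\le\frac12$, the binomial series gives $\sqrt{1+u}\in\Alg$ with squared norm at most $(2-2^{-1/2})^2<e$. Apply this to $u=\pm f/(2\|f\|)$.

For (iv), each of $1\pm\cos y$ and $1\pm\sin y$ has the form $2\cos^2(y/2+\alpha)$ with $\alpha$ real. By \eqref{eq:imtheta},
\[
\|e^{\pm\mathrm iy/2}\|\le\exp\bigl(|\omega|(1+\sqrt Tw|\xi|/2)\bigr).
\]

For (v), assume $\phi\ne0$ and let $\phi_r$ be its leading coefficient. Real roots in $(a,a')$ have even multiplicity. Hence $\phi(y)$ is $|\phi_r|$ times a product of factors of the forms
\[
y-\zeta\ \ (\zeta\le a),\qquad\zeta-y\ \ (\zeta\ge a'),\qquad(y-\operatorname{Re}\zeta)^2+(\operatorname{Im}\zeta)^2.
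\]
Put $S'=1+|a|+|a'|+S$ and substitute $y=f$. Since $f-\zeta=(f-a)+(a-\zeta)$, a factor of the first form has size at most $S'\max(1,|\zeta|)$. The same holds for the second form. A factor of the third form has size at most $(\|f\|+|\zeta|)^2\le(S'\max(1,|\zeta|))^2$. Jensen's formula gives $|\phi_r|\prod_\zeta\max(1,|\zeta|)\le|\phi|_1$, which proves (v).

For (vi), rescale so that $a=a'=1$ and apply (v) to $1\pm\phi$ on $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
(i) Expand $f_\alpha=\sum_lf_{\alpha l}\mathsf T_l(1-2t/T)$. Analyticity in $\mathcal E$ gives the classical bound $|f_{\alpha l}|\le2e^{-wl}\max_{\mathcal E}|f_\alpha|$. Let $\Pi$ keep the terms with $|\alpha|\le d$ and $l\le d^2$.

The entries of $\sigma\sigma^\top$ are at most $K^2$ in absolute value. So each basis element $\varphi=x^\alpha\mathsf T_l(1-2t/T)$ satisfies
\[
|\varphi|_1+|(\partial_t-L)\varphi|_1\le C(1+|\alpha|^2)(1+l^2).
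\]
Summing over the discarded terms gives at most $Cw^{-3}(2^{-d/2}+e^{-wd^2/2})\|f\|$. Since $1/w\le d$, this is at most $Ce^{-d/4}\|f\|$.

(ii) The polynomial $\hat f=\int(\Pi f_\iota)^2d\pi$ has a positive semidefinite Gram matrix, so $\hat f\in\Sigma_d$. By (i), $|f-\hat f|_1\le Ce^{-d/4}S$. Hence $|\bar f-\hat f|_1\le a$.

It follows that $a+\bar f-\hat f$ is a nonnegative combination of $1$ and of polynomials $1+u(t)x^\alpha\in\Pol_{3d}$ with $|u|\le1$ on $[0,T]$. Now
\[
2(1+ux^\alpha)=(u+x^\alpha)^2+(1-u^2)+(1-x^{2\alpha}).
\]
The Markov--Luk\'acs theorem gives $1-u^2=u_0^2+t(T-t)u_1^2$, with $u_0,u_1$ of degree at most $\deg u$. By telescoping, $1-x^{2\alpha}$ is a sum of terms $x^{2\alpha'}(1-x_i^2)$ with $\alpha'\le\alpha$. This proves membership in $\M_{3d}$. The width statement follows because $\bar f-\hat f$ has width at most $2\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
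Let $\beta=c\delta$, where $c$ will be chosen small. All other constants are independent of $\beta$. The predictor is a Picard iteration in which the state passes through a periodic function before entering $b$. This keeps all iterates bounded, however large the noise is.

\step{Step 1: A periodic approximation of the identity.}
Fix a smooth odd function $\chi_0$ of period $20\pi$ with $\chi_0(y)=y$ for $|y|\le5\pi$. Let $\chi$ be its periodic convolution with the probability density proportional to $\cos^{2\kappa}(y/20)$. The normalizing factor of this density is at most $C\sqrt\kappa$. Convolution does not increase Fourier coefficients, so
\[
\chi(y)=\sum_{p=1}^\kappa a_p\sin(\omega_py),\qquad\omega_p=p/10,\qquad\sum_pp|a_p|\le C.
\]
The function $\chi'-1$ is the convolution of the density with $\chi_0'-1$, which vanishes on $[-5\pi,5\pi]$. For complex $|y|\le3$ and real $5\pi\le|u|\le10\pi$,
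\[
\Bigl|\cos\frac{y-u}{20}\Bigr|^2\le\cos^2\Bigl(\frac\pi4-\frac3{20}\Bigr)+\sinh^2\frac3{20}<\frac34.
\]
Thus $|\chi(y)-y|\le C\sqrt\kappa\,(3/4)^\kappa$ for $|y|\le3$. With $\kappa=\lceil C\log(1/\beta)\rceil$, Cauchy's estimates give
\begin{equation}\label{eq:chi}
\|\chi(x_i)-x_i\|\le\beta.
\end{equation}

Fix a constant $R_0\ge\max(4,4\sum_p|a_p|)$ independent of $\kappa$, and put $R=(4T+2)KR_0^D$. Let $\mathsf c,\mathsf s$ be Taylor polynomials of $\cos,\sin$ that are accurate to $\beta$, together with their first derivatives, on $[-\kappa R,\kappa R]$. Degree $C\kappa$ suffices. Define
\[
\hat\chi(z,y)=\sum_pa_p\bigl[\sin(\omega_pz)\,\mathsf c(\omega_py)+\cos(\omega_pz)\,\mathsf s(\omega_py)\bigr].
\]
This approximates $\chi(z+y)$ and is polynomial in $y$. We have $\hat\chi(z,0)=\chi(z)$. For real $z$ and $|y|\le R$, termwise estimates give
\begin{equation}\label{eq:hat}
|\hat\chi|\le R_0,\qquad|\hat\chi_z|\le C,\qquad|\hat\chi_y|\le C,\qquad|\hat\chi_z-\hat\chi_y|\le C\beta.
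\end{equation}
The last bound uses $|\mathsf c-\mathsf s'|\le2\beta$ and $|\mathsf s+\mathsf c'|\le2\beta$.

The same termwise estimates can be certified by Lemma~\ref{lem:calc}(i), (ii), (iv) and (vi). Precisely, let $z=x_i+\theta\xi_0$ with $\xi_0\in\R$, and let $y\in\Alg$ satisfy $|y|\preceq_kR$ with $k\ge1+w|\xi_0|$. Then all four bounds in \eqref{eq:hat} hold at cost $C\kappa k$.

\step{Step 2: Definition and part (a).}
Apply $\chi$ and $\hat\chi$ coordinatewise, and set
\[
Y^0=0,\qquad U^l(s)=\hat\chi(z(s),Y^l(s)),\qquad Y^{l+1}(s)=\int_0^sb(U^l(s'))\,ds'.
\]
For an integer $J$ chosen in Step 3, define
\[
Z_j(s;z)=g_j(U^J(s))-\mu s.
\]
By induction, $|U^l|_\infty\le R_0$ and $|Y^l|_\infty\le R$. Take $R_1=KR_0^D+1$.

Consider two paths with $\max|z-z'|_2\le a$, and put $d_l(s)=a+|Y^l(s;z)-Y^l(s;z')|_2$. The Euclidean Lipschitz bound for $b$ and \eqref{eq:hat} give $d_{l+1}(s)\le a+C\int_0^sd_l$. Hence $d_l(s)\le ae^{Cs}$ for every $l$. The Lipschitz bound for $g$ now gives the one for $Z$.

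The trigonometric structure follows by induction, because $\hat\chi$ is polynomial in $y$. Replacing $(s,z)$ by $(s-r,z(r+\cdot)+ry)$ amounts to moving all lower limits of integration to $r$ and adding $ry$ to $z$. The integrands are continuous and have bounded derivatives in their arguments. This gives the last claim of (a).

\step{Step 3: The first two bounds in (c).}
Let $x=z(0)$ and $E^l=b(x)+\D Y^l$. Since $U^l(0)=\chi(x)$, the rules \eqref{eq:Drules} give $E^0=b(x)$ and
\begin{align*}
\D U^l_i&=\hat\chi_y\,E^l_i+(\hat\chi_z-\hat\chi_y)\,b_i(x),\\
Y^{l+1}_i[u]&=\theta^2\int_0^ub_i(U^l[u'])\,du',\\
E^{l+1}_i[u]&=b_i(x)-b_i(\chi(x))+\theta^2\int_0^u\sum_{i'}\partial_{i'}b_i(U^l[u'])\,\D U^l_{i'}[u']\,du'.
\end{align*}
Lemma~\ref{lem:calc}(iii) and \eqref{eq:chi} give
\[
|\theta^2|\preceq_14T+2,\qquad|b_i(x)|\preceq_1C,\qquad|b_i(x)-b_i(\chi(x))|\preceq_1C\beta.
\]
Also $\sum_{i'}|\partial_{i'}b_i|_1\le DK$. By Step 1 and Lemma~\ref{lem:calc}(i)--(ii), induction on $l$ yields
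\[
|Y^l_i[u]|\preceq_{k_l}Ru,\qquad|E^l_i[u]|\preceq_{k_l}e_l(u),\qquad k_l=(C\kappa)^l(1+w\max|\xi|_\infty).
\]
Here, for a constant $C_1\ge1$, we have $e_0=C_1$ and $e_{l+1}(u)=C_1\beta+C_1\int_0^ue_l$. Thus
\[
e_l(u)\le C_1\beta e^{C_1u}+C_1(C_1u)^l/l!.
\]
Let $J$ be the least integer with $C_1^J/J!\le\beta$. Then, at cost $k_{J+1}$, the function $Z_j[u]$ is bounded by $R_1$, and
\[
\D Z_j[u]-\mu=\sum_i\partial_ig_j(U^J[u])\,\D U^J_i[u]
\]
is bounded by $C\beta$. We choose $c$ so small that $C\beta\le\mu$.

By Stirling's formula, $J\sim\log(1/\beta)/\log\log(1/\beta)$ as $\beta\to0$. Therefore $(C\kappa)^{J+2}=\beta^{-1+o(1)}\le C\delta^{-2}$. This is the asserted cost.

\step{Step 4: The last bound in (c).}
We have
\[
U^J_i[u]-\chi(x_i)=\int_0^1\bigl(\theta\xi_i(u)\,\hat\chi_z+Y^J_i[u]\,\hat\chi_y\bigr)\,da,
\]
with the derivatives evaluated at $(x_i+a\theta\xi_i(u),\,aY^J_i[u])$. Together with \eqref{eq:chi}, this certifies the bound $C(\beta+|\xi(u)|_\infty+u)$ for $U^J_i[u]-x_i$. Next, $|x_i|\preceq_1R_0$ and
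\[
g_j(U)-g_j(x)=\sum_i(U_i-x_i)\int_0^1\partial_ig_j\bigl((1-a)x+aU\bigr)\,da.
\]
So a bound of the same form holds for $Z_j[u]-g_j$, at cost $k_{J+2}$. It is at most $\delta/8$ when $c$ and $c_1$ are small. All representations come from the explicit formulas in the proof of Lemma~\ref{lem:calc}, so they are measurable in $(u,\xi)$.

\step{Step 5: Parts (b) and (d).}
The functionals $Z_j$ do not depend on $h$ or $w$. Evaluating (c) with $h=1$ and $t=T$ gives $0\le\D Z_j(s;z)\le2\mu$ for all $s\le T+1$ and all paths starting in the cube.

Put $z_r=X(r)+\sigma W(r+\cdot)-\sigma W(r)$. Since $X-\sigma W$ is $C^1$ with derivative $b(X)$, the function $r\mapsto Z_j(s-r;z_r)$ has derivative $\D Z_j(s-r;z_r)$. Its value at $r=s$ is $g_j(\chi(X(s)))$. Hence
\[
|Z_j(s;z_0)-g_j(X(s))|\le2\mu(T+1)+C\beta\le3\delta/8
\]
for small $c$. This proves (b).

In the sparse case, $g_j$ involves at most $\Delta$ variables. Each Picard step multiplies the number of variables involved by at most $\Delta+1$, and so does $\D$. The rules of Lemma~\ref{lem:calc} introduce no new variables. Finally, $(\Delta+1)^{J+2}\le C_\Delta\delta^{-1/2}$, because $J=o(\log(1/\delta))$.
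\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
By Proposition~\ref{prop:noise} and \eqref{eq:incr}, there is $t_0=c\lambda^2/\ell\le T$ such that $X$ stays in $\X^{\lambda/2}$ on $[0,t_0]$ with probability at least $1-\eta/2$.

Fix a smooth nondecreasing $\chi_1:\R\to[-2,2]$ that equals the identity on $[-1,1]$ and has bounded derivatives. Replace $b$ and $g$ by their compositions with $\chi_1$, applied coordinatewise. This changes neither $\X$ nor the dynamics in $\X$. Now the following are at most $C$ everywhere: the absolute sums of the first and second partial derivatives of each $b_i$ and $g_j$, and the operator norm of $\nabla b$. With
\[
F=\min_j\min_{t_0\le s\le T}g_j(X(s)),
\]
it suffices to prove
\begin{equation}\label{eq:anti}
\Prob(0<F<2\delta)\le\frac{C\delta\sqrt\ell}{\lambda t_0}.
\end{equation}

\step{Step 1: Discretization.}
Consider the Euler scheme
\[
X_{p+1}=X_p+\tau b(X_p)+\sqrt\tau\,\sigma\zeta_{p+1},\qquad X_0=x,
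\]
where $\sqrt\tau\,\zeta_p$ are the increments of $W$. It converges uniformly to $X$ almost surely as $\tau\to0$. The interval in \eqref{eq:anti} is open, so by Fatou's lemma we may replace $F$ by the minimum of the smooth functions $F_{jp}=g_j(X_p)$ over all $j$ and $t_0\le p\tau\le T$.

Let $\mathcal N=\Delta_\zeta-\zeta\cdot\nabla_\zeta$ be the Ornstein--Uhlenbeck operator in the Gaussian vector $\zeta$. Each coordinate of $\sigma W(p\tau)$ has gradient of norm at most $K\sqrt T$. Gronwall's inequality therefore gives $|\nabla_\zeta X_{p,i}|_2\le C$ for all $p$ and $i$. Moreover, $\mathcal N(\sigma W(p\tau))=-\sigma W(p\tau)$, and
\[
\mathcal N\bigl(f(X_p)\bigr)=\sum_i\partial_if\;\mathcal NX_{p,i}+\sum_{i,l}\partial_i\partial_lf\;\nabla_\zeta X_{p,i}\cdot\nabla_\zeta X_{p,l}.
\]
Apply this identity to $f=b_i$, use Gronwall's inequality again, and then apply it to $f=g_j$. We obtain, simultaneously for all $j$ and $p$,
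\[
|\mathcal NF_{jp}|\le\Upsilon:=C\Bigl(1+\max_{s\le T}|\sigma W(s)|_\infty\Bigr).
\]
In the discretized setting the maximum is taken over grid times. By Proposition~\ref{prop:noise}, $\E\Upsilon\le C\sqrt\ell$.

\step{Step 2: Nondegeneracy.}
Suppose $0<F<2\delta$ and $F=F_{jp}$. Then $X_p\in\X$ and $g_j(X_p)\le\lambda$, so Assumption~\ref{as:noise} applies at $X_p$. For $1\le p'\le p$,
\[
\nabla_{\zeta_{p'}}F_{jp}=\sqrt\tau\,\sigma^\top\Phi^\top\nabla g_j(X_p),\qquad\Phi=\partial X_p/\partial X_{p'}.
\]
The operator norm of $\Phi-I$ is at most $C(p-p')\tau$. If the constant in $t_0$ is small, each $p'$ with $(p-p')\tau<t_0$ contributes at least $\tau\lambda/4$ to the squared gradient. There are at least $t_0/\tau$ such indices, so
\[
|\nabla_\zeta F_{jp}|_2^2\ge\lambda t_0/4.
\]

\step{Step 3: Integration by parts.}
For $a>0$ let $F_a=-a^{-1}\log\sum_{j,p}e^{-aF_{jp}}$. This is a concave function of the $F_{jp}$, whose partial derivatives are nonnegative and sum to one. Hence $\mathcal NF_a\le\Upsilon$.

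Choose a smooth nonincreasing $\phi:\R\to[0,1]$ with bounded derivative and $-\phi'\ge1/(4\delta)$ on $[0,2\delta]$. Gaussian integration by parts gives
\[
\E\bigl[-\phi'(F_a)\,|\nabla_\zeta F_a|_2^2\bigr]=\E\bigl[\phi(F_a)\,\mathcal NF_a\bigr]\le\E\Upsilon.
\]
The gradients of two smooth functions agree almost everywhere on the set where the functions agree. So, as $a\to\infty$, $\nabla_\zeta F_a$ converges almost surely to the gradient of a minimizing $F_{jp}$. Fatou's lemma and Step 2 give \eqref{eq:anti}.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d\le\log n$ bound the degree of $v$ in each state variable. We construct one-dimensional measures that lose mass through the boundary too quickly, although polynomials of degree $d$ cannot detect the error.

\step{Step 1: The true process.}
Let $L_1=\frac12\sigma_0^2\partial_y^2$. Let $\mu_s$ be the law at time $s$ of $\sigma_0W_1$ killed at $\pm1$, and let $\nu_s\,ds$ be the joint law of its exit position and time. Dynkin's formula gives, for polynomials $f$,
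\[
\frac d{ds}\mu_s(f)=\mu_s(L_1f)-\nu_s(f).
\]
Let $\varphi_s(y)=(2\pi\sigma_0^2s)^{-1/2}n^{-4y^2/s}$ be the density of $\sigma_0W_1(s)$. By reflection, the density of $\mu_s$ is at least $\varphi_s(y)-\varphi_s(2-y)-\varphi_s(2+y)$. For large $n$, this is at least $n^{-1/8}$ when $\frac12\le s\le1$ and $|y|\le\frac18$.

\step{Step 2: An undetectable leak.}
On polynomials of degree at most $d$, put $\pi_s=0$ for $s\le\frac12$ and
\[
\pi_s(f)=\int_0^{s-1/2}\E f\bigl(1+\sigma_0W_1(u)\bigr)\,du\qquad(\tfrac12\le s\le1).
\]
Then $\frac d{ds}\pi_s(f)=\pi_s(L_1f)+f(1)$ for $s>\frac12$.

For $1\le i\le d$ we have $\E|1+\sigma_0W_1(u)|^i\le(1+\sigma_0\sqrt i)^i\le2^i$. Expansion in Legendre polynomials therefore gives
\[
|\pi_s(f)|\le2^d|f|_1\le C^{d+1}\int_{-1/8}^{1/8}|f(y)|\,dy,
\]
with $C$ absolute. By the Hahn--Banach theorem, $\pi_s$ is represented by a signed density on $[-\frac18,\frac18]$ that is bounded by $C^{d+1}$.

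If $d\le c\log n$ with $c$ small, and $n$ is large, then $n^{-1/2}C^{d+1}\le n^{-1/8}$. By Step 1, the functional
\[
\tilde\mu_s=\mu_s-n^{-1/2}\pi_s
\]
is represented by a positive measure on $[-1,1]$. It satisfies
\[
\frac d{ds}\tilde\mu_s(f)=\tilde\mu_s(L_1f)-\tilde\nu_s(f),\qquad
\tilde\nu_s(f)=\nu_s(f)+n^{-1/2}\mathbf 1_{s>1/2}\,f(1),
\]
and $\tilde\mu_1$ has mass at most $1-\frac12n^{-1/2}$.

\step{Step 3: Tensor products.}
Let $I(s)=\tilde\mu_s^{\otimes n}\bigl(1-v(\cdot,1-s)\bigr)$. This function is absolutely continuous. With $v$ evaluated at time $1-s$, the product rule gives
\[
I'(s)=\tilde\mu_s^{\otimes n}(\partial_tv-Lv)+\sum_{i=1}^n\bigl(\tilde\mu_s^{\otimes(i-1)}\otimes\tilde\nu_s\otimes\tilde\mu_s^{\otimes(n-i)}\bigr)(v-1).
\]
The measures in the sum are positive and supported on $\partial\X$. The first two inequalities of \eqref{eq:barrier} thus give $I'\ge0$. By the third,
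\[
1-v(0,1)=I(0)\le I(1)\le\bigl(1-\tfrac12n^{-1/2}\bigr)^n\le e^{-\sqrt n/2}.\qedhere
\]
\end{proof}

\end{document}
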